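# Training Energy-based Entropic Optimal Transport without MCMC: the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits an energy-based model without MCMC. It does not apply to entropic optimal transport (EOT), where the data are unpaired, so energy-based EOT solvers sample from the model or estimate its partition function during training. We show that for the quadratic cost neither is needed. Among functions of quadratic growth, the two energies of the EOT plan are characterized by identities which equate a source expectation with a target expectation. For marginals with smooth positive densities and Gaussian-type tails, this gives an objective which vanishes only at the true energies. It has an unbiased estimate based on four data points and eight function evaluations. Under uniform gradient bounds on the energies, the moments of this estimate are bounded independently of the regularization $\varepsilon\in(0,1]$. For energies which are also convex up to $O(\varepsilon)$, we prove consistency uniformly in $\varepsilon$. In finite-dimensional linear classes we obtain an oracle inequality with rate $1/N$ and a non-explicit constant independent of $\varepsilon$. Finally, in dimension at least two the second energy is necessary: all unbiased estimating equations which use a bounded number of samples and of queries to the target energy alone share a false solution.

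## 1 Introduction

Entropic optimal transport selects a coupling of two distributions from unpaired samples, which makes it a standard model of data-to-data translation. Mokrov et al. (2024) showed that its conditional distributions form an energy-based model (EBM) and can be learned by the usual EBM gradient. Their method accepts any network and avoids the large exponentials which destabilize dual solvers at small $\varepsilon$. It pays for this with an MCMC run inside every gradient step, which its authors name as its main limitation.

For ordinary EBMs this limitation was removed by score matching (Hyvärinen, 2005), which looks at the energy only near the data. No counterpart seems to be known for EOT. Existing solvers simulate, restrict the model until its normalizer is explicit, accept a minibatch bias, or average exponentials of order $1/\varepsilon$ (§4). We ask whether an objective can be exact, free of sampling and normalization, and stable as $\varepsilon\to0$, all at once.

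**Contributions.** We answer this question for the quadratic cost on $\mathbb R^d$.

1. We rewrite the Schrödinger system, for energies of quadratic growth, as moment identities which contain no normalizing constant and no data density (§3.1).
2. For regular marginals (Definition 1) and energies with controlled gradients, we derive an exact objective whose stochastic estimates have moments bounded uniformly in $\varepsilon\in(0,1]$ (§3.2).
3. For nearly convex energies, we prove learning guarantees which are uniform in $\varepsilon$ as well (§3.3).
4. For $d\ge2$, we show that no unbiased equations with bounded batch size and query count can identify the plan from the target energy alone (§3.4).

**Notations.** $\Pi(\mathbb P,\mathbb Q)$ is the set of couplings of $\mathbb P$ and $\mathbb Q$. For a function or measure $g$ and a locally Lipschitz function $h$, we put

$$Z[g](x)=\int e^{\langle x,y\rangle/\varepsilon}g(y)\,dy,\qquad \|h\|=\operatorname*{ess\,sup}_x\frac{|\nabla h(x)|}{1+|x|}.$$

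For pairs, $\|(h,k)\|=\|h\|+\|k\|$. The letters $c,C$ denote positive constants which may change from line to line. Plans always carry a superscript, and a bare $\pi$ is the number.

## 2 Background

### 2.1 Optimal transport

For distributions $\mathbb P,\mathbb Q$ on $\mathbb R^d$ with finite second moments, the EOT plan is

$$\pi^*=\operatorname*{arg\,min}_{\gamma\in\Pi(\mathbb P,\mathbb Q)}\int\tfrac12|x-y|^2\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,\|\,\mathbb P\times\mathbb Q).\tag{1}$$

**Definition 1.** A distribution is *regular* if it has a density $e^{-V}$, where $V\in C^2(\mathbb R^d)$ has bounded Hessian and $\langle x,\nabla V(x)\rangle\ge c|x|^2-C$.

Regular distributions may be multimodal. Every compactly supported distribution becomes regular after adding Gaussian noise of any positive variance.

Let $\mathbb P=e^{-V}$ and $\mathbb Q=e^{-W}$ be regular. It is known (Mena & Niles-Weed, 2019; Nutz, 2021) that $d\pi^*/d(\mathbb P\times\mathbb Q)=e^{(\langle x,y\rangle-\Phi(x)-\Psi(y))/\varepsilon}$, where $\Phi,\Psi$ are finite and solve the Schrödinger system

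$$\Phi=\varepsilon\log Z[e^{-\Psi/\varepsilon-W}],\qquad \Psi=\varepsilon\log Z[e^{-\Phi/\varepsilon-V}].\tag{2}$$

In particular, $\Phi$ and $\Psi$ are smooth and convex, and $\nabla\Phi(x)=\mathbb E_{\pi^*}[Y\mid X=x]$. We call $\varphi^*=\Phi+\varepsilon V$ and $\psi^*=\Psi+\varepsilon W$ the *true energies*, and shift them to vanish at the origin. Then

$$\frac{d\pi^*}{dx\,dy}\propto\exp\Big(\frac{\langle x,y\rangle-\varphi^*(x)-\psi^*(y)}{\varepsilon}\Big).\tag{3}$$

### 2.2 Energy-based models

A target energy $\psi$ defines conditional distributions and a plan:

$$\mu_x^\psi(dy)=\frac{e^{(\langle x,y\rangle-\psi(y))/\varepsilon}}{Z[e^{-\psi/\varepsilon}](x)}\,dy,\qquad \pi^\psi(dx,dy)=\mathbb P(dx)\,\mu_x^\psi(dy).$$

This is the model of Mokrov et al. (2024), whose potential is $f=\frac12|\cdot|^2-\psi$. They maximize the weak dual of (1) and show that its gap equals $\varepsilon\,\mathrm{KL}(\pi^*\|\pi^\psi)$. The gradient of the weak dual is an expectation under $\mu^\psi_x$, which is where MCMC enters. Conditional score matching would avoid this expectation, but it needs pairs drawn from the unknown plan $\pi^*$.

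## 3 Learning EOT energies without sampling

We characterize the true energies (§3.1), turn the characterization into an algorithm (§3.2), bound its statistical error (§3.3), and show that both energies are needed (§3.4). The proofs are in Appendix A.

### 3.1 Moment reformulation of the Schrödinger system

Let $\Omega=[0,\infty)\times\mathbb R^d\times\mathbb R^d$. For $\omega=(r,s,t)\in\Omega$ define

$$
\begin{aligned}
a_\varphi(x,\omega)&=\exp\Big(\langle t,x\rangle+\frac{\varphi(x)-\varphi(x+\varepsilon(rx-s))}{\varepsilon}\Big),\\
b_\psi(y,\omega)&=\exp\Big(\langle s,y\rangle+\frac{\psi(y)-\psi(y+\varepsilon(ry-t))}{\varepsilon}\Big).
\end{aligned}\tag{4}
$$

Each feature compares an energy at a data point with the same energy at a perturbed copy of that point.

**Theorem 1 (Characterization of the EOT plan).** *Let $\varepsilon>0$ and let $\mathbb P,\mathbb Q$ have finite second moments. Let $\varphi,\psi$ be continuous functions lying between $c|\cdot|^2-C$ and $C(1+|\cdot|^2)$. Then $\pi^*$ has a density proportional to $e^{(\langle x,y\rangle-\varphi(x)-\psi(y))/\varepsilon}$ if and only if*

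$$\mathbb E_{X\sim\mathbb P}\,a_\varphi(X,\omega)=\mathbb E_{Y\sim\mathbb Q}\,b_\psi(Y,\omega)\quad\text{for all }\omega\in\Omega,\tag{5}$$

*as an equality in $(0,\infty]$.*

The identities come from a symmetry of the cost. If we expand and shift $x$ while contracting and shifting $y$, then $\langle x,y\rangle$ changes only by a function of $x$ plus a function of $y$. A perturbation of the source energy can therefore be exchanged for one of the target energy, without knowing which $y$ is paired with which $x$.

The dilation parameter $r$ accommodates general tails. For Gaussian-smoothed compactly supported data, translations already suffice. Call a continuous function *asymptotically quadratic* if it equals $\frac12\langle x,Ax\rangle+o(|x|^2)$ for some $A\succ0$.

**Proposition 1 (Translations only).** *Let $\mathbb P,\mathbb Q$ be regular, with $V,W$ asymptotically quadratic. Then $\varphi^*,\psi^*$ are asymptotically quadratic. Up to additive constants, they are the only asymptotically quadratic pair satisfying (5) for all $\omega$ with $r=0$.*

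### 3.2 Optimization procedure

Fix a probability measure $\nu$ with support $\Omega$ such that $\int e^{C|\omega|^2}d\nu<\infty$ for every $C$. One example has density proportional to $e^{-|\omega|^4/\tau^4}$, for any $\tau>0$. The same $\nu$ is used for all $\varepsilon$. Our objective is

$$\mathcal L(\varphi,\psi)=\int_\Omega\big(\mathbb E_{\mathbb P}\,a_\varphi(X,\omega)-\mathbb E_{\mathbb Q}\,b_\psi(Y,\omega)\big)^2\,d\nu(\omega).\tag{6}$$

With independent $x,x'\sim\mathbb P$, $y,y'\sim\mathbb Q$ and $\omega\sim\nu$, we estimate it by

$$\ell=\big(a_\varphi(x,\omega)-b_\psi(y,\omega)\big)\big(a_\varphi(x',\omega)-b_\psi(y',\omega)\big).\tag{7}$$

Let $\mathcal G_L$ consist of the locally Lipschitz functions with $\varphi(0)=0$ which satisfy, almost everywhere,

$$|\nabla\varphi(x)|\le L(1+|x|),\qquad\langle x,\nabla\varphi(x)\rangle\ge|x|^2/L-L.$$

The normalization at the origin is harmless, since constants cancel in (4). A positive definite quadratic plus any Lipschitz network belongs to some $\mathcal G_L$. Let $\mathcal K_{L,\varepsilon}$ consist of those $\varphi\in\mathcal G_L$ for which $\varphi+\frac{L\varepsilon}2|\cdot|^2$ is convex.

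**Lemma 1.** *For regular $\mathbb P,\mathbb Q$ there is $L_0$ such that $\varphi^*,\psi^*\in\mathcal K_{L_0,\varepsilon}$ for every $\varepsilon\in(0,1]$.*

**Theorem 2 (An exact objective with bounded noise).** *Let $\mathbb P,\mathbb Q$ be regular, $L\ge L_0$ and $\varepsilon\in(0,1]$.*

1. *On $\mathcal G_L\times\mathcal G_L$, the objective $\mathcal L$ is finite and its only zero is $(\varphi^*,\psi^*)$.*
2. *On the same set, $\mathbb E\,\ell=\mathcal L$ and $\mathbb E|\ell|^p\le C_p$ for every $p\ge1$.*
3. *Let $\varphi_\theta,\psi_\theta\in\mathcal G_L$ be continuously differentiable in a parameter $\theta$, with $\|\partial_{\theta_i}\varphi_\theta\|,\|\partial_{\theta_i}\psi_\theta\|\le L$. Then $\mathbb E\,\partial_{\theta_i}\ell=\partial_{\theta_i}\mathcal L$ and $\mathbb E|\partial_{\theta_i}\ell|^p\le C_p$.*

*The constants $C_p$ depend only on $p,\mathbb P,\mathbb Q,L,\nu$, and not on $\varepsilon$.*

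**Small regularization.** The factor $1/\varepsilon$ enters (4) only through difference quotients. As $\varepsilon\to0$, identity (5) with $r=0$ becomes

$$\mathbb E_{\mathbb P}\,e^{\langle t,X\rangle+\langle s,\nabla\varphi(X)\rangle}=\mathbb E_{\mathbb Q}\,e^{\langle t,\nabla\psi(Y)\rangle+\langle s,Y\rangle}.\tag{8}$$

It says that $(X,\nabla\varphi(X))$ and $(\nabla\psi(Y),Y)$ have the same law, which for convex energies characterizes unregularized transport. Replacing the gradients in (8) by finite differences of step $\varepsilon$ thus accounts for the entropic regularization exactly.

**Algorithm 1: EOT by moment matching of two energies**

*Input:* samples of $\mathbb P$ and $\mathbb Q$, regularization $\varepsilon$, networks $\varphi_\theta,\psi_\theta$, perturbation law $\nu$. Repeat:

1. Draw a batch of independent tuples $(x,x',y,y',\omega)$.
2. For each tuple, evaluate the energies at the four data points and their four perturbed copies, and form (7).
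3. Take a descent step in $\theta$ on the batch average.

*Output:* the energy $\psi_\theta$, which defines the conditional plans $\mu_x^{\psi_\theta}$.

### 3.3 Generalization bounds for the learned energies

Bounded noise is useful only if the objective remains informative as $\varepsilon\to0$. The next theorem shows that it does. Let $\widehat{\mathcal L}$ be (6) with each marginal replaced by the empirical measure of $N$ independent samples. Write $\chi=(\varphi,\psi)$ and $\chi^*=(\varphi^*,\psi^*)$.

**Theorem 3 (Learning guarantees uniform in $\varepsilon$).** *Let $\mathbb P,\mathbb Q$ be regular and $L\ge L_0$.*

*(a) For every $\delta>0$ there is $\eta>0$ such that the following holds almost surely for all large $N$, simultaneously for all $\varepsilon\in(0,1]$. The true pair has $\widehat{\mathcal L}(\chi^*)\le\eta$, and every $\chi\in\mathcal K_{L,\varepsilon}^2$ with $\widehat{\mathcal L}(\chi)\le\eta$ satisfies*

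$$\|\nabla\varphi-\nabla\varphi^*\|^2_{L^2(\mathbb P)}+\|\nabla\psi-\nabla\psi^*\|^2_{L^2(\mathbb Q)}+\varepsilon\,\mathrm{KL}(\pi^*\|\pi^\psi)\le\delta.\tag{9}$$

*(b) Let $\mathcal H$ be a finite-dimensional space of pairs of $C^1$ functions which vanish at the origin and have finite norm. There is $C=C(\mathbb P,\mathbb Q,L,\nu,\mathcal H)$ with the following property. For every $N$, every $\varepsilon\in(0,1]$ and every nonempty closed $\mathcal F\subset\mathcal K_{L,\varepsilon}^2$ contained in a translate of $\mathcal H$, any measurable minimizer $\widehat\chi=(\widehat\varphi,\widehat\psi)$ of $\widehat{\mathcal L}$ over $\mathcal F$ satisfies*

$$\mathbb E\|\widehat\chi-\chi^*\|^2\le C\mathcal E,\qquad \mathbb E\,\mathrm{KL}(\pi^*\|\pi^{\widehat\psi})\le C\varepsilon^{-2}\mathcal E,$$

*where*

$$\mathcal E=\underbrace{N^{-1}}_{\text{estimation}}+\underbrace{\min_{\chi\in\mathcal F}\|\chi-\chi^*\|^2}_{\text{approximation}}.$$

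*If $\psi^*$ and all target energies in $\mathcal F$ are $1/L$-strongly convex, then $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$.*

Part (a) applies to any pair in the class with small training loss, however it was found. Part (b) covers a trained last layer on top of fixed features. When both regular marginals are strongly log-concave, $\psi^*$ is strongly convex uniformly in $\varepsilon\le1$ (Chewi & Pooladian, 2022, Theorem 4). A strongly convex class as in (b) which contains the truth then gives KL error $O(1/(\varepsilon N))$.

### 3.4 One energy is not enough

Only $\psi$ is used to generate samples, and score matching needs only one energy. One may therefore hope to discard $\varphi$. We show that this is impossible.

A *bounded-query rule* is a measurable, possibly randomized procedure with fixed finite parameters $n$ and $K$. It receives $n$ independent samples from each marginal. It evaluates a smooth energy $\psi$, and any of its derivatives, at no more than $K$ adaptively chosen points. It returns a real number $\xi$.

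The rule is *exact* if $\xi$ is integrable with mean zero whenever the marginals are regular with smooth densities and $\psi=\psi^*+\text{const}$.

**Theorem 4 (A common false solution).** *Let $d\ge2$ and $\varepsilon>0$. There are regular marginals $\mathbb P^\circ,\mathbb Q^\circ$ and a smooth energy $\psi^\circ$ such that the second marginal of $\pi^{\psi^\circ}$ differs from $\mathbb Q^\circ$, yet every exact bounded-query rule has mean zero at $(\psi^\circ,\mathbb P^\circ,\mathbb Q^\circ)$. For $\varepsilon=1$ one can take*

$$\psi^\circ(y)=|y|^2-\log\cosh y_1,\qquad \mathbb P^\circ\propto e^{-3|x|^2/4}\cosh\tfrac{x_1}2,\qquad \mathbb Q^\circ\propto e^{-\psi^\circ(y)}\big(e^{|y|^2/4}+\tfrac12\cos\pi y_1\big).$$

The example does not depend on the rule, on $n$ or on $K$, so even an infinite family of such equations fails to identify the plan. The theorem covers sampled losses whose mean vanishes at the truth. It also covers directional derivatives of sampled losses which are stationary at the truth, and exact updates built from a fixed number of MCMC steps. With two energies, in contrast, the single statistic (7) identifies the plan.

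## 4 Related works

### 4.1 Training EBMs without a partition function

Score matching and other local scoring rules (Hyvärinen, 2005; Parry et al., 2012) fit an energy to samples of its own distribution. Comparing the energy at a data point and at a perturbed copy is the idea behind minimum probability flow (Sohl-Dickstein et al., 2011) and conditional noise-contrastive estimation (Ceylan & Gutmann, 2018). Integrating the squares of a continuum of moment conditions is standard (Carrasco & Florens, 2000) and underlies kernel Stein estimators (Barp et al., 2019). We borrow both devices. What is new is the family (5), which determines a joint law from samples of its marginals.

Integration-by-parts relations for weights of the form (3), with polynomial energies in one dimension, appear in the theory of biorthogonal polynomials (Bertola, 2003). The limiting criterion (8) matches two joint laws, as adversarial feature learning does (Donahue et al., 2017).

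### 4.2 Entropy-regularized OT

Besides Mokrov et al. (2024), simulation-based solvers include diffusion Schrödinger bridges (De Bortoli et al., 2021; Shi et al., 2023; Gushchin et al., 2023). Korotin et al. (2024) avoid simulation by using Gaussian mixtures, for which the partition function is explicit. Tong et al. (2024) use minibatch couplings, which in general differ from the population plan.

The closest works also optimize two functions without MCMC. The stochastic dual method (Genevay et al., 2016; Seguy et al., 2018) averages the density of the plan with respect to $\mathbb P\times\mathbb Q$. It needs a separate model of $\mathbb Q$ for generation (Daniels et al., 2021). Dyachenko et al. (2026) replace the log-partition term of the weak dual by a minimization over an auxiliary log-normalizer. This removes the logarithm, while the partition function remains to be estimated. In §5 we show how both kinds of average deteriorate at small $\varepsilon$. To our knowledge, (6) is the first exact sampling-free objective for general energies with guarantees uniform in $\varepsilon$.

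## 5 Gaussian illustration

The following computations are exact. We report no numerical experiments.

Let the marginals be centered Gaussians and $\varphi(x)=\frac12\langle x,Ax\rangle$. Identity (5) with $r=0$ and $t=0$ reduces to

$$A\Sigma_{\mathbb P}A-\varepsilon A=\Sigma_{\mathbb Q}.$$

Its positive definite solution gives the known Gaussian plan (Janati et al., 2020).

Now take $\mathbb P=\mathcal N(0,I)$ and $\mathbb Q=\mathcal N(m,I)$. Let $\rho>0$ solve $\rho^2+\varepsilon\rho=1$, so that $\frac12<\rho<1$ for $\varepsilon\le1$. Then $\pi^*(\cdot\mid x)=\mathcal N(m+\rho x,\varepsilon\rho I)$. At the true energies, the ratios of second moment to squared mean are as follows.

| Averaged quantity | Relative second moment |
|---|---|
| $d\pi^*/d(\mathbb P\times\mathbb Q)$ at an independent pair | $(\varepsilon\rho)^{-d}\ge\varepsilon^{-d}$ |
| Partition function estimated with $y\sim\mathcal N(x,\varepsilon I)$ | at least $e^{\lvert m\rvert^2/(2\varepsilon)}$ on average over $x$ |
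| Feature $a_{\varphi^*}(X,(0,s,t))$ | $e^{\lvert t+s/\rho\rvert^2}$ |

The first and third rows are Gaussian integrals. The second follows from Jensen's inequality, because the relative second moment of an importance weight is at least $e^{\mathrm{KL}}$.

## 6 Discussion

For the quadratic cost and regular marginals, the EOT energies can be learned from their values near unpaired data, provided both are learned together.

The approach has **limitations**. It relies on the symmetries of the quadratic cost and on positive densities, so compactly supported data must first be smoothed. Generating from the learned $\mu_x^\psi$ still requires a sampler. The objective is not convex in general, and we prove nothing about the convergence of gradient descent. The constants in Theorem 3 come from compactness and may grow quickly with the dimension and with $\mathcal H$.

## References

- Barp, Briol, Duncan, Girolami, Mackey (2019). Minimum Stein discrepancy estimators. *NeurIPS*.
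- Bertola (2003). Bilinear semiclassical moment functionals and their integral representation. *J. Approx. Theory* 121.
- Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Carrasco, Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.
- Ceylan, Gutmann (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.
- Chewi, Pooladian (2022). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.
- Cordero-Erausquin, Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39.
- Daniels, Maunu, Hand (2021). Score-based generative neural networks for large-scale optimal transport. *NeurIPS*.
- De Bortoli, Thornton, Heng, Doucet (2021). Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*.
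- Donahue, Krähenbühl, Darrell (2017). Adversarial feature learning. *ICLR*.
- Dyachenko, Gushchin, Sokolov, Mokrov, Burnaev, Korotin (2026). Variational entropic optimal transport. arXiv:2602.02241.
- Genevay, Cuturi, Peyré, Bach (2016). Stochastic optimization for large-scale optimal transport. *NeurIPS*.
- Gröchenig (2001). *Foundations of Time-Frequency Analysis*. Birkhäuser.
- Gushchin, Kolesov, Korotin, Vetrov, Burnaev (2023). Entropic neural optimal transport via diffusion processes. *NeurIPS*.
- Hyvärinen (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Janati, Muzellec, Peyré, Cuturi (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*.
- Korotin, Gushchin, Burnaev (2024). Light Schrödinger bridge. *ICLR*.
- Mena, Niles-Weed (2019). Statistical bounds for entropic optimal transport. *NeurIPS*.
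- Mokrov, Korotin, Kolesov, Gushchin, Burnaev (2024). Energy-guided entropic neural optimal transport. *ICLR*; arXiv:2304.06094.
- Nisan, Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Nutz (2021). *Introduction to Entropic Optimal Transport*. Lecture notes.
- Parry, Dawid, Lauritzen (2012). Proper local scoring rules. *Ann. Statist.* 40.
- Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- Seguy, Damodaran, Flamary, Courty, Rolet, Blondel (2018). Large-scale optimal transport and mapping estimation. *ICLR*.
- Shi, De Bortoli, Campbell, Doucet (2023). Diffusion Schrödinger bridge matching. *NeurIPS*.
- Sohl-Dickstein, Battaglino, DeWeese (2011). Minimum probability flow learning. *ICML*.
- Tong et al. (2024). Simulation-free Schrödinger bridges via score and flow matching. *AISTATS*.
- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

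## Appendix A. Proofs

Throughout, $\alpha=e^{-\varphi/\varepsilon}$, $\beta=e^{-\psi/\varepsilon}$ and $\kappa=1+\varepsilon r$. In A.3–A.5, constants do not depend on $\varepsilon\in(0,1]$. Integration along rays shows that $V$, $W$ and all members of $\mathcal G_L$ lie between $c|x|^2-C$ and $C(1+|x|^2)$. In particular, regular distributions are sub-Gaussian.

We use the following standard optimality criterion.

**(O)** *If a coupling $\gamma_0\in\Pi(\mathbb P,\mathbb Q)$ has density $c\,\alpha(x)\beta(y)e^{\langle x,y\rangle/\varepsilon}$, and $\log Z[\alpha],\log Z[\beta]\le C(1+|\cdot|^2)$, then $\gamma_0=\pi^*$.*

Indeed, $d\gamma_0/d(\mathbb P\times\mathbb Q)=e^{\langle x,y\rangle/\varepsilon}/(c\,Z[\beta](x)Z[\alpha](y))$. Both logarithms are convex and grow at most quadratically, so they are integrable. The objective (1) therefore equals $\varepsilon\,\mathrm{KL}(\gamma\|\gamma_0)$ plus a constant on $\Pi(\mathbb P,\mathbb Q)$.

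### A.1 Proof of Theorem 1

Define the measures $u=\mathbb P/\alpha$ and $v=\mathbb Q/\beta$. Identity (5) reads

$$\int\alpha(\kappa x-\varepsilon s)\,e^{\langle t,x\rangle}\,u(dx)=\int\beta(\kappa y-\varepsilon t)\,e^{\langle s,y\rangle}\,v(dy).\tag{10}$$

**Necessity.** If $\pi^*$ has density $c\,\alpha\beta e^{\langle x,y\rangle/\varepsilon}$, then $u=cZ[\beta]\,dx$ and $v=cZ[\alpha]\,dy$. The left side of (10) equals

$$c\iint\alpha(\kappa x-\varepsilon s)\,\beta(y)\,e^{\langle x,\,y+\varepsilon t\rangle/\varepsilon}\,dx\,dy.$$

Substitute $x'=\kappa x-\varepsilon s$ and $y'=(y+\varepsilon t)/\kappa$. The Jacobian is one, and $\langle x,y+\varepsilon t\rangle=\langle x'+\varepsilon s,y'\rangle$. We obtain

$$c\iint\alpha(x')\,\beta(\kappa y'-\varepsilon t)\,e^{\langle x'+\varepsilon s,\,y'\rangle/\varepsilon}\,dx'dy',$$

which is the right side of (10).

**Sufficiency.** Take $\varepsilon s=\kappa x_0$ and $\varepsilon t=\kappa y_0$ in (10), and multiply by $\kappa^de^{-\kappa\langle x_0,y_0\rangle/\varepsilon}$:

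$$\int\kappa^d\alpha(\kappa(x-x_0))\,e^{\langle\kappa(x-x_0),y_0\rangle/\varepsilon}u(dx)=\int\kappa^d\beta(\kappa(y-y_0))\,e^{\langle x_0,\kappa(y-y_0)\rangle/\varepsilon}v(dy).\tag{11}$$

Integrate against a continuous function $g(x_0,y_0)\ge0$ supported in the centered ball of radius $R$. With $z=\kappa(x-x_0)$, the left side becomes

$$\iiint g(x-z/\kappa,\,y_0)\,\frac{\alpha(z)}{\alpha(x)}\,e^{\langle z,y_0\rangle/\varepsilon}\,dz\,dy_0\,\mathbb P(dx).$$

Where the integrand is nonzero, $|x|\le R+|z|/\kappa$. For large $\kappa$, the growth bounds on $\varphi$ then give $\alpha(z)/\alpha(x)\le Ce^{-c|z|^2}$. By dominated convergence, the limit as $\kappa\to\infty$ is $\iint g(x,y)\,u(dx)\,Z[\alpha](y)\,dy$. Treating the right side in the same way, we get

$$u\otimes(Z[\alpha]\,dy)=(Z[\beta]\,dx)\otimes v.$$

All four factors are nonzero locally finite measures. Hence $u=cZ[\beta]\,dx$ and $v=cZ[\alpha]\,dy$ with the same $c>0$. Thus $c\,\alpha\beta e^{\langle x,y\rangle/\varepsilon}$ has marginals $\mathbb P$ and $\mathbb Q$. Since $\alpha$ and $\beta$ have Gaussian decay, (O) applies. ∎

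### A.2 Proof of Proposition 1

Rescale so that $\varepsilon=1$. Write $F\lesssim S$ if $F(x)\le\frac12\langle x,Sx\rangle+o(|x|^2)$, and $F\gtrsim S$ for the reverse inequality. For continuous $F$ and $S\succ0$, Gaussian integration shows that $F\gtrsim S$ implies $\log Z[e^{-F}]\lesssim S^{-1}$. The same holds with both inequalities reversed.

**The true energies.** Let $S_V,S_W$ be the matrices of the quadratic parts of $V,W$. Convexity gives $\Phi,\Psi\gtrsim0$, so $\Phi\lesssim S_W^{-1}$ by (2). Applying (2) twice, a bound $\Phi\lesssim B$ or $\Phi\gtrsim B$ with $B\succeq0$ implies the same bound with $B$ replaced by

$$\Gamma(B)=\big(S_W+(S_V+B)^{-1}\big)^{-1}.$$

The map $\Gamma$ is continuous and order preserving. Its iterates increase from $0$ and decrease from $S_W^{-1}$, so both sequences converge to fixed points. A fixed point solves $B+BS_V^{-1}B=S_W^{-1}$. For $B'=S_V^{-1/2}BS_V^{-1/2}$ this prescribes $B'+B'^2$, so the positive semidefinite solution is unique. Hence $\Phi=\frac12\langle x,Bx\rangle+o(|x|^2)$, and $\varphi^*$ is asymptotically quadratic. The same argument applies to $\psi^*$.

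**Uniqueness.** This step is a real-variable analogue of inverting the ambiguity function (Gröchenig, 2001). Let $A$ be the matrix of $\varphi$. Choose $\delta>0$ with $M=A-\delta I\succ0$ and $\mathbb E_{\mathbb P}e^{\delta|X|^2}<\infty$. Then $\tilde\alpha=\alpha e^{\langle x,Mx\rangle/2}$ and $\tilde u=\mathbb P/\tilde\alpha$ have everywhere finite transforms $Z$.

The substitution $(x,y)\mapsto(M^{1/2}x,M^{-1/2}y)$ preserves $\langle x,y\rangle$ and the family of identities, so we may assume $M=I$. Put $\tilde\beta=\beta e^{|y|^2/2}$ and $\tilde v=\mathbb Q/\tilde\beta$. For $r=0$, (10) becomes

$$e^{-|s|^2/2}\int\tilde\alpha(x-s)e^{\langle s+t,x\rangle}\tilde u(dx)=e^{-|t|^2/2}\int\tilde\beta(y-t)e^{\langle s+t,y\rangle}\tilde v(dy).$$

Fix $\lambda,\lambda'\in\mathbb R^d$ and set $t=\lambda+\lambda'-s$. Multiply by $e^{|s-\lambda|^2/2}=e^{|t-\lambda'|^2/2}$ and integrate in $s$. Tonelli's theorem gives

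$$e^{|\lambda|^2/2}Z[\tilde\alpha](\lambda)\;Z[\tilde u](\lambda')=Z[\tilde v](\lambda)\;e^{|\lambda'|^2/2}Z[\tilde\beta](\lambda').$$

The left side is finite and all factors are positive, so all factors are finite. Let $g$ be the standard Gaussian density. Uniqueness of Laplace transforms gives $\tilde v=c\,\tilde\alpha*g$ and $\tilde u=c\,\tilde\beta*g$. Therefore $c\,\tilde\alpha(x)\tilde\beta(y)g(x-y)$ is a coupling of $\mathbb P$ and $\mathbb Q$. It equals $\pi^*$ by (O), and comparison with (3) finishes the proof. ∎

### A.3 Proof of Lemma 1

By Jensen's inequality, $\mathbb E_{\mathbb P}e^{c|\nabla\Phi(X)|^2}\le\mathbb E_{\mathbb Q}e^{c|Y|^2}\le C$. Fix $x$ with $m=\nabla\Phi(x)\ne0$, and let $B$ be the unit ball centered at $x+2m/|m|$. For $x'\in B$, convexity gives

$$3|\nabla\Phi(x')|\ge\langle\nabla\Phi(x'),x'-x\rangle\ge\langle m,x'-x\rangle\ge|m|.$$

Since $\mathbb P(B)\ge e^{-C(1+|x|^2)}$, we obtain $|\nabla\Phi(x)|\le C(1+|x|)$. The same bound holds for $\Psi$.

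Next,

$$\mathbb E_{\mathbb P}\Phi+\mathbb E_{\mathbb Q}\Psi=\mathbb E_{\pi^*}\langle X,Y\rangle-\varepsilon\,\mathrm{KL}(\pi^*\|\mathbb P\times\mathbb Q)\le C.$$

With the gradient bounds, this gives $\Phi(0)+\Psi(0)\le C$. Restrict the first integral in (2) to the unit ball around a point $y_0$ and apply Jensen's inequality:

$$\Phi(x)\ge\langle x,y_0\rangle-\Psi(0)-C_1(1+|y_0|^2).$$

The choice $y_0=x/(2C_1)$ and convexity yield

$$\langle x,\nabla\Phi(x)\rangle\ge\Phi(x)-\Phi(0)\ge c|x|^2-C.$$

Adding $\varepsilon V$ preserves both gradient bounds and lowers the Hessian by at most $C\varepsilon$. This proves the claim for $\varphi^*$, and $\psi^*$ is symmetric. ∎

### A.4 Proof of Theorem 2

Write $D_h(x,\omega)=[h(x)-h(x+\varepsilon(rx-s))]/\varepsilon$, so that $a_\varphi=e^{\langle t,x\rangle+D_\varphi}$. On the target side we use the same notation with $t$ in place of $s$.

Put $x_\tau=x+\tau\varepsilon(rx-s)$ and $\kappa_\tau=1+\tau\varepsilon r$ for $\tau\in[0,1]$. Then $rx-s=(rx_\tau-s)/\kappa_\tau$ and $|x_\tau|/\kappa_\tau\le|x|+|s|$. For $\varphi\in\mathcal G_L$ and almost every $x$,

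$$D_\varphi=\int_0^1\frac{\langle\nabla\varphi(x_\tau),\,s-rx_\tau\rangle}{\kappa_\tau}\,d\tau\le Lr+L|s|(1+|x|+|s|).$$

The bound extends to all $x$ by continuity. Similarly, $|D_h|\le\|h\|\,|rx-s|\,(1+|x|+|rx-s|)$. Define the envelope

$$E(x,\omega)=\exp\big((2L+2)(1+|\omega|)(1+|\omega|+|x|)\big).$$

For $\varphi,\varphi'\in\mathcal G_L$ we have

$$a_\varphi\le E,\qquad|D_h|\le\|h\|\,E,\qquad|a_\varphi-a_{\varphi'}|\le\|\varphi-\varphi'\|\,E^2,\tag{12}$$

and likewise for $b_\psi$. Since $\mathbb P$ is sub-Gaussian, $\mathbb E_{\mathbb P}E(X,\omega)^p\le e^{C_p(1+|\omega|^2)}$. Hence $E$ has all moments under $\mathbb P\times\nu$, and similarly under $\mathbb Q\times\nu$.

Part 2 now follows from independence and Hölder's inequality. Part 3 follows in the same way from $\partial_{\theta_i}a_{\varphi_\theta}=a_{\varphi_\theta}D_{\partial_{\theta_i}\varphi_\theta}$, with (12) justifying differentiation under the integral.

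For part 1, both sides of (5) are continuous in $\omega$ by dominated convergence. As $\nu$ has full support, $\mathcal L=0$ is equivalent to (5). Theorem 1 and Lemma 1 finish the proof. ∎

### A.5 Proof of Theorem 3

Let $R_\varepsilon(\chi)=\mathbb E_{\mathbb P}a_\varphi-\mathbb E_{\mathbb Q}b_\psi\in L^2(\nu)$, and let $\widehat R_\varepsilon$ be its empirical version. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\chi^*_\varepsilon$ for the true pair at regularization $\varepsilon$.

**Step 1: including $\varepsilon=0$.** Consider

$$\mathcal S=\{(\varepsilon,\chi):0\le\varepsilon\le1,\ \chi\in\mathcal K_{L,\varepsilon}^2\}$$

with locally uniform convergence of the energies. The defining constraints are closed, so $\mathcal S$ is compact by Arzelà–Ascoli. At $\varepsilon=0$ the energies are convex, and we define $D_\varphi$ as minus the one-sided derivative in direction $rx-s$. The bounds (12) persist.

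Let $(\varepsilon_j,\chi_j)\to(\varepsilon,\chi)$ in $\mathcal S$, and let $\varphi$ be differentiable at $x$. Apply Theorem 24.5 of Rockafellar (1970) to the convex functions $\varphi_j+\frac{L\varepsilon_j}2|\cdot|^2$. It shows that subgradients of $\varphi_j$ at any points $x_j\to x$ converge to $\nabla\varphi(x)$. Consequently,

$$\nabla\varphi_j(x)\to\nabla\varphi(x),\qquad a_{\varphi_j}(x,\omega)\to a_\varphi(x,\omega)\quad\text{for almost every }x\text{ and all }\omega.\tag{13}$$

The same holds on the target side. By (12), $R$ is continuous on $\mathcal S$.

For $\varepsilon>0$, the only zero of $R_\varepsilon$ is $\chi^*_\varepsilon$. A zero of $R_0$ satisfies (8), so $\nabla\varphi$ pushes $\mathbb P$ to $\mathbb Q$ and $\nabla\psi$ pushes $\mathbb Q$ to $\mathbb P$. Gradients of convex functions with this property are unique (Brenier, 1991). A zero $\chi_0^*$ exists, because any limit point of $\chi^*_\varepsilon$ as $\varepsilon\to0$ is one. By uniqueness and compactness, $\varepsilon\mapsto\chi^*_\varepsilon$ is continuous on $[0,1]$.

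**Step 2: from energies to plans.** Let $\varepsilon>0$, $k=\psi-\psi^*$ and $\mu_\tau=\mu_x^{\psi^*+\tau k}$ for $\tau\in[0,1]$. The interpolated energies lie in $\mathcal G_L$. Integration by parts against the field $|y|^2y$ gives

$$L^{-1}\mathbb E_{\mu_\tau}|Y|^4\le(L+d+2)\,\mathbb E_{\mu_\tau}|Y|^2+|x|\,\mathbb E_{\mu_\tau}|Y|^3,$$

so $\mathbb E_{\mu_\tau}|Y|^4\le C(1+|x|)^4$. The function $F(\tau)=\mathrm{KL}(\mu_0\|\mu_\tau)$ satisfies

$$F(0)=0,\qquad\varepsilon F'(\tau)=\mathbb E_{\mu_0}k-\mathbb E_{\mu_\tau}k,\qquad\varepsilon^2F''(\tau)=\operatorname{Var}_{\mu_\tau}k.$$

Integrating in $\tau$ and $x$, and using $|k(y)|\le\|k\|(1+|y|)^2$, we get

$$\varepsilon\,\mathrm{KL}(\pi^*\|\pi^\psi)\le C\sup_y\frac{|k(y)|}{(1+|y|)^4},\qquad\mathrm{KL}(\pi^*\|\pi^\psi)\le C\varepsilon^{-2}\|k\|^2.\tag{14}$$

If $\psi$ and $\psi^*$ are $1/L$-strongly convex, the Poincaré inequality for strongly log-concave measures gives $\operatorname{Var}_{\mu_\tau}k\le L\varepsilon\,\mathbb E_{\mu_\tau}|\nabla k|^2$. The second bound then holds with $\varepsilon^{-1}$.

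**Step 3: proof of (a).** Suppose $\varepsilon_j>0$ and $\|R_{\varepsilon_j}(\chi_j)\|_\nu\to0$. Along any subsequence converging in $\mathcal S$, the pairs $\chi_j$ and $\chi^*_{\varepsilon_j}$ have the same limit by Step 1. By (13), (14) and the growth bounds of $\mathcal G_L$, the left side of (9) tends to zero. Hence there is $\eta>0$ such that $\|R_\varepsilon(\chi)\|_\nu\le2\sqrt\eta$ implies (9) for all $\varepsilon\in(0,1]$.

It remains to show that, almost surely,

$$\sup_{(\varepsilon,\chi)\in\mathcal S,\ \varepsilon>0}\|\widehat R_\varepsilon(\chi)-R_\varepsilon(\chi)\|_\nu\to0.\tag{15}$$

Fix $\delta'>0$. By (12) and (13), each point of $\mathcal S$, with source energy $\varphi_0$, has a neighborhood $U$ such that

$$\mathbb E_{\mathbb P}\sup_{U\cap\{\varepsilon>0\}}\|a_\varphi(X,\cdot)-a_{\varphi_0}(X,\cdot)\|_\nu\le\delta',$$

and likewise for $b$. The supremum is measurable by separability and continuity at $\varepsilon>0$. Cover $\mathcal S$ by finitely many such neighborhoods. Apply the strong law of large numbers to these suprema and, in $L^2(\nu)$, to the features at the centers. The upper limit in (15) is then at most $4\delta'$. This proves (15), and (a) holds once the supremum is below $\sqrt\eta$.

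**Step 4: the linearized identities are injective.** Let $\varepsilon\in[0,1]$ and $(h,k)\in\mathcal H$, and suppose that

$$\mathbb E_{\mathbb P}[a_{\varphi^*}D_h]=\mathbb E_{\mathbb Q}[b_{\psi^*}D_k]\quad\text{for all }\omega.\tag{16}$$

We claim that $h=k=0$.

*Case $\varepsilon>0$.* Make the substitution which led to (11), now with the densities $u=cZ[\beta]$ and $v=cZ[\alpha]$. The left side of (16) becomes

$$\int u(x_0+z/\kappa)\,\alpha(z)\,e^{\langle z,y_0\rangle/\varepsilon}\,[h(x_0+z/\kappa)-h(z)]\,dz.$$

As $\kappa\to\infty$, dominated convergence gives the limit

$$cZ[\beta](x_0)\,Z[\alpha](y_0)\,\big(h(x_0)-\mathbb E_{\pi^*}[h(X)\mid Y=y_0]\big).$$

The right side is symmetric. Therefore, for all $x_0,y_0$,

$$h(x_0)+\mathbb E_{\pi^*}[k(Y)\mid X=x_0]=k(y_0)+\mathbb E_{\pi^*}[h(X)\mid Y=y_0].$$

Both sides equal a constant $m$. The variable $S=h(X)+k(Y)-m$ has zero conditional mean given $X$ and given $Y$, so $\mathbb E_{\pi^*}S^2=0$. Since $\pi^*$ has a positive density, $h$ and $k$ are constant, and hence zero.

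*Case $\varepsilon=0$.* Let $T=\nabla\varphi^*_0$ be the Brenier map. The densities are positive and locally Hölder on $\mathbb R^d$, so $T$ is $C^1$ by Caffarelli's regularity theory (see Cordero-Erausquin & Figalli, 2019). Its Jacobian $DT$ is positive definite, because it is positive semidefinite with determinant $e^{W\circ T-V}$. For $r=0$ and $Y=T(X)$, equation (16) says that

$$\mathbb E\big[\langle\nabla_yg(X,Y),\nabla h(X)\rangle-\langle\nabla_xg(X,Y),\nabla k(Y)\rangle\big]=0\tag{17}$$

for $g=e^{\langle t,x\rangle+\langle s,y\rangle}$. Analytic continuation and Fourier inversion extend (17) to $g\in C_c^\infty$. Mollification and cutoff extend it to $C^1$ functions which grow polynomially together with their gradients.

Take $g=\langle\zeta(x),y-T(x)\rangle$ for a smooth compactly supported field $\zeta$. This gives $\nabla h=-DT\,(\nabla k\circ T)$. Next take $g=k(y)$. This gives $\mathbb E\langle\nabla k(Y),DT(X)\nabla k(Y)\rangle=0$. Hence $\nabla k=0$, and then $\nabla h=0$.

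**Step 5: a uniform inverse bound.** We claim that for all $(\varepsilon,\chi)\in\mathcal S$ and $\theta\in\mathcal H$,

$$c\,\|\theta\|\le\|R_\varepsilon(\chi)\|_\nu+\|\chi-\chi^*_\varepsilon-\theta\|.\tag{18}$$

Otherwise there is a sequence along which the right side is $o(\|\theta_j\|)$. Since $\|\chi_j-\chi^*_{\varepsilon_j}\|\le4L$, the $\theta_j$ are bounded. Pass to a subsequence with $(\varepsilon_j,\chi_j)\to(\varepsilon,\chi)$ and $\theta_j/\|\theta_j\|\to(h,k)$, a unit vector of $\mathcal H$.

By continuity $R_\varepsilon(\chi)=0$, so $\chi=\chi^*_\varepsilon$. Moreover, $(h_j,k_j)=(\chi_j-\chi^*_{\varepsilon_j})/\|\theta_j\|$ converges to $(h,k)$ in norm. The segment $(\varphi_{j,\tau},\psi_{j,\tau})$ from $\chi^*_{\varepsilon_j}$ to $\chi_j$ stays in the convex set $\mathcal K^2_{L,\varepsilon_j}$, and

$$\frac{R_{\varepsilon_j}(\chi_j)}{\|\theta_j\|}=\int_0^1\Big(\mathbb E_{\mathbb P}[a_{\varphi_{j,\tau}}D_{h_j}]-\mathbb E_{\mathbb Q}[b_{\psi_{j,\tau}}D_{k_j}]\Big)\,d\tau.$$

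The left side tends to zero. By (12), (13) and $h,k\in C^1$, the right side converges in $L^2(\nu)$ to the difference of the two sides of (16). That difference is continuous in $\omega$, so it vanishes everywhere. This contradicts Step 4.

**Step 6: proof of (b).** Put $G=\sup_{\chi\in\mathcal F}\|\widehat R_\varepsilon(\chi)-R_\varepsilon(\chi)\|_\nu$. For fixed $\omega$, (12) shows that the features are Lipschitz in a parameter which ranges over a set of dimension at most $\dim\mathcal H$ and diameter at most $4L$. Their covering numbers at radius $\delta\le1$ relative to the envelope $E^2$ are thus at most $(C/\delta)^{\dim\mathcal H}$, in every $L^2$ norm. The uniform-entropy maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) gives

$$\mathbb E\sup_{\chi\in\mathcal F}\big|\widehat R_\varepsilon(\chi)(\omega)-R_\varepsilon(\chi)(\omega)\big|^2\le\frac CN\big(\mathbb E_{\mathbb P}E(X,\omega)^4+\mathbb E_{\mathbb Q}E(Y,\omega)^4\big).$$

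Integrating in $\omega$ yields $\mathbb EG^2\le C/N$.

Let $\chi_0\in\mathcal F$ attain $\Delta=\min_{\mathcal F}\|\chi-\chi^*_\varepsilon\|$. By the minimality of $\widehat\chi$ and (12),

$$\|R_\varepsilon(\widehat\chi)\|_\nu\le\|R_\varepsilon(\chi_0)\|_\nu+2G\le C\Delta+2G.$$

Apply (18) to $\widehat\chi$ with $\theta=\widehat\chi-\chi_0\in\mathcal H$. We obtain $\|\widehat\chi-\chi^*_\varepsilon\|\le C(\Delta+G)$. Squaring and taking expectations proves the first bound. Step 2 gives the bounds on KL. ∎

### A.6 Proof of Theorem 4

The false solution comes from the complex zeros of the partition function. We show that bounded-query rules cannot detect them, using the fact that a decision tree of depth $K$ is a polynomial of degree at most $K$ (Nisan & Szegedy, 1994).

**Setup.** Dividing $x,y$ by $\sqrt\varepsilon$ and $\psi$ by $\varepsilon$ reduces the problem to $\varepsilon=1$. Put $\alpha_0=e^{-|x|^2}$ and $\beta_0=e^{-\psi^\circ}$. With the bilinear extension of $\langle\cdot,\cdot\rangle$ to $\mathbb C^d$,

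$$Z[\alpha_0](y)=\pi^{d/2}e^{|y|^2/4},\qquad Z[\beta_0](z)=C\,e^{\langle z,z\rangle/4}\cosh(z_1/2).\tag{19}$$

Let $\mathcal A$ be the real span of $\alpha_0$ and $C_c^\infty$. Let $\mathcal B$ be the set of positive functions in $\beta_0+C_c^\infty$. We regard a pair of densities as one measure on the disjoint union of two copies of $\mathbb R^d$. For $\alpha\in\mathcal A$, $\beta\in\mathcal B$ and $z\in\mathbb C^d$, define

$$m_\beta(\alpha)=\big(\alpha Z[\beta],\ \beta Z[\alpha]\big),\qquad e_\beta(z)=\big(0,\ \beta e^{\langle z,\cdot\rangle}\big).$$

Both are linear in $\beta$. By (19), both are dominated by multiples of $m_0=m_{\beta_0}(\alpha_0)$, locally uniformly in $z$.

Suppose $\alpha\in\alpha_0+C_c^\infty$ is positive. Then $m_\beta(\alpha)$ is the pair of marginals of $\alpha\beta e^{\langle x,y\rangle}$, and it is comparable to $m_0$ from above and below. The transform of a compactly supported perturbation grows at most exponentially, as do its derivatives, so it is negligible against (19). The normalized marginals are therefore regular. By (O), their true target energy is $-\log\beta$, up to a constant.

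Fix an exact rule and run it with $\psi=-\log\beta$. Average its output over the internal randomness. Extend the result by zero to a function of $J=2n$ points of the disjoint union, and symmetrize. By exactness, this kernel is integrable against $m_0^{\otimes J}$. It defines a symmetric $J$-linear form $M_\beta$ on complex measures dominated by multiples of $m_0$. On the diagonal, $M_\beta$ gives the mean of the rule, up to normalization.

**Claim.** *Let $0\le j\le J$ and $\beta\in\mathcal B$. Let $z_1,\dots,z_j$ be zeros of $Z[\beta]$ such that $z_1,\bar z_1,\dots,z_j,\bar z_j$ are distinct. Then for all $\alpha_{j+1},\dots,\alpha_J\in\mathcal A$,*

$$M_\beta\big(e_\beta(z_1),\dots,e_\beta(z_j),\,m_\beta(\alpha_{j+1}),\dots,m_\beta(\alpha_J)\big)=0.\tag{20}$$

We argue by induction on $j$. By exactness, the homogeneous polynomial $\alpha\mapsto M_\beta(m_\beta(\alpha),\dots,m_\beta(\alpha))$ vanishes near $\alpha_0$ in every finite-dimensional subspace of $\mathcal A$ containing $\alpha_0$. It thus vanishes on $\mathcal A$, and polarization gives the case $j=0$.

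Assume the claim for $j-1$. The real and imaginary parts of $e^{\langle z_l,\cdot\rangle}$, $l\le j$, are linearly independent on every ball. We can therefore choose real functions $\eta_1,\dots,\eta_{K+J}\in C_c^\infty$ with disjoint supports such that

$$Z[\eta_i](z_l)=0\quad(l<j),\qquad Z[\eta_i](z_j)=\delta>0.$$

After scaling them down, $\beta_\sigma=\beta+\sum_i\sigma_i\eta_i$ belongs to $\mathcal B$ for all $\sigma\in\{0,1\}^{K+J}$. Its transform $Z_\sigma=Z[\beta_\sigma]$ vanishes at $z_1,\dots,z_{j-1}$. It satisfies $Z_\sigma(z_j)=|\sigma|\delta$, where $|\sigma|=\sum_i\sigma_i$.

Replace $\beta$ by $\beta_\sigma$ in (20) and leave the $j$-th argument free. The resulting linear form is integration against a pair of functions $(A_\sigma,B_\sigma)\in L^1(m_0)$. By the induction hypothesis, it vanishes on $m_{\beta_\sigma}(\alpha)$ for all $\alpha\in C_c^\infty$. Fubini's theorem gives

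$$A_\sigma Z_\sigma+H_\sigma=0\quad\text{almost everywhere on }\mathbb R^d,\qquad H_\sigma=Z[B_\sigma\beta_\sigma].\tag{21}$$

The function $H_\sigma$ is entire, since $\int|B_\sigma|\beta_\sigma e^{|y|^2/4}dy<\infty$. The left side of (20) equals $H_{\mathbf 0}(z_j)$.

Each query to $-\log\beta_\sigma$ reads at most one coordinate of $\sigma$, because the supports are disjoint. For fixed data and randomness, the output of the rule is therefore a polynomial of degree at most $K$ in $\sigma$. Each of the $J-1$ fixed arguments is affine in $\sigma$. Hence, for almost every $x$, $A_\sigma(x)$ has degree less than $K+J$, and

$$\sum_\sigma(-1)^{|\sigma|}A_\sigma(x)=0.$$

Insert (21) and clear the denominators:

$$\sum_\sigma(-1)^{|\sigma|}H_\sigma\prod_{\sigma'\ne\sigma}Z_{\sigma'}=0.$$

This entire function vanishes almost everywhere on $\mathbb R^d$, and so on all of $\mathbb C^d$. Evaluate it at $z_j$. Every term with $\sigma\ne\mathbf 0$ contains the factor $Z_{\mathbf 0}(z_j)=0$. The remaining term is $H_{\mathbf 0}(z_j)\prod_{\sigma'\ne\mathbf 0}(|\sigma'|\delta)$. Thus $H_{\mathbf 0}(z_j)=0$, which proves the claim.

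**Conclusion.** By (19), all points $(\pm i\pi,w)$ with $w\in\mathbb R^{d-1}$ are zeros of $Z[\beta_0]$. As $d\ge2$, we may apply the claim with distinct vectors $w_1,\dots,w_j$ and let them tend to zero. By dominated convergence, (20) holds for $\beta=\beta_0$ with each $z_l$ equal to either of the points $z_\pm=(\pm i\pi,0)$.

By symmetry and multilinearity, $M_{\beta_0}(m^\circ,\dots,m^\circ)=0$ for

$$m^\circ=m_0+\tfrac14\pi^{d/2}\big(e_{\beta_0}(z_+)+e_{\beta_0}(z_-)\big).$$

The added term has total mass zero, because $Z[\beta_0](z_\pm)=0$. By (19), $m^\circ$ is a positive multiple of $(\mathbb P^\circ,\mathbb Q^\circ)$, and both distributions are regular. The rule thus has mean zero at $(\psi^\circ,\mathbb P^\circ,\mathbb Q^\circ)$. Yet the second marginal of $\pi^{\psi^\circ}$ is proportional to $\beta_0e^{|y|^2/4}$, which differs from $\mathbb Q^\circ$. ∎
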